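# Admissible Hierarchical Clustering Methods That Commute with Twin Aggregation Are Determined by Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper classifies the admissible hierarchical clustering methods for asymmetric networks that satisfy one further axiom: two nodes with the same incoming, or the same outgoing, dissimilarities can be merged either before or after clustering. Such a method is determined by its action on weighted cycles, and every admissible action on cycles extends to exactly one such method. Among scale preserving, representable methods, the axioms leave precisely the cyclic methods and nonreciprocal clustering. If a method satisfying the axioms is Lipschitz and commutes with linear rescaling, then one finite (min, max) matrix formula approximates it on all networks within any prescribed factor $1+\varepsilon$.

## 1 Introduction

For finite metric spaces, a few axioms single out one hierarchical clustering method, single linkage [2]. For asymmetric networks, the axioms of value and transformation only confine a method between reciprocal and nonreciprocal clustering [4], and many admissible methods lie in between [5]. To narrow this range, Carlsson, Mémoli, Ribeiro, and Segarra [6] imposed scale preservation and, following [3], representability. They characterized the resulting methods and proposed those represented by cycles for practical use. Later work identified a form of representability with robustness [7] and described functors on directed graphs by pointed representers [13]. These results explain how to generate methods, but they leave the shape of the representers almost free. A continuum of methods meets all the requirements of [6] (Remark 2), and none of those requirements favors cycles.

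We show that cycles are forced by a requirement that concerns only two nodes at a time. The Axiom of Aggregation (Sect. 3) asks that clustering commute with merging two nodes that have the same inputs or the same outputs. Our main result (Theorem 2, Sect. 4) is a bijection between the admissible methods satisfying this axiom and the admissible ways of clustering weighted cycles. It assumes no representability, continuity, or scale preservation.

In Sect. 5 we add scale preservation and obtain an explicit countable list, whose representable members are the cyclic methods and nonreciprocal clustering (Theorem 3). The list matters even without the new axiom. Every admissible, scale preserving method agrees with a member of it on higher-order networks of sufficiently large order (Theorem 4). In Sect. 6 we derive cubic-time approximations for the methods of Theorem 2 that are Lipschitz and commute with linear rescaling.

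The proofs borrow from two other areas. Aggregation corresponds to state amalgamation in symbolic dynamics [15], from which we take higher block presentations and the idea of markers [12]. Our finiteness arguments rest on Higman's lemma [11].

## 2 Preliminaries

A *network* $N=(X,A_X)$ consists of a finite set $X$ and a function $A_X:X\times X\to[0,\infty)$ that vanishes exactly on the diagonal. We write $\lambda*N=(X,\lambda A_X)$. A map $\phi:X\to Y$ is (dissimilarity) *reducing* if $A_Y(\phi(x),\phi(x'))\le A_X(x,x')$ for all $x,x'$.

A *method* $\mathcal H$ assigns an ultrametric $u_X$ to each network. Nodes $x,x'$ are *clustered* at resolution $\delta$ if $u_X(x,x')\le\delta$. When $\delta$ is fixed, we write $x\sim_N x'$. For $B:X\times X\to[0,\infty]$, define the single linkage closure

$$\mathrm{SL}(B)(x,x')=\min_{x=x_0,\dots,x_l=x'}\ \max_i\ \min\big(B(x_i,x_{i+1}),B(x_{i+1},x_i)\big),$$

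with value $0$ on the diagonal. An ultrametric bounded by $B$ is bounded by $\mathrm{SL}(B)$.

### 2.1 Admissible Hierarchical Clustering Methods

A method is *admissible* [4] if it satisfies the following two axioms.

**(A1) Axiom of Value.** The nodes of a two-node network merge at the larger of their two dissimilarities.

**(A2) Axiom of Transformation.** If $\phi:X\to Y$ is reducing, then $u_Y(\phi(x),\phi(x'))\le u_X(x,x')$ for all $x,x'$.

The dioid product of matrices is $(B\otimes B')(x,x')=\min_y\max(B(x,y),B'(y,x'))$. Let $A_X^{(t)}$ be the $t$th dioid power of $A_X$, and let $A_X^*=\min_t A_X^{(t)}$. *Reciprocal* and *nonreciprocal* clustering have the outputs $u^{\rm R}_X=\mathrm{SL}(\max(A_X,A_X^T))$ and $u^{\rm NR}_X=\max(A_X^*,(A_X^*)^T)$.

**Theorem 1 [4]** *Every admissible method satisfies $u^{\rm NR}_X\le u_X\le u^{\rm R}_X$.*

It is convenient to allow infinite dissimilarities. We extend an admissible method by taking the supremum, over $M$, of its outputs on the truncations $(X,\min(A_X,M))$. These outputs increase with $M$, so the supremum is an ultrametric with values in $[0,\infty]$, and (A2) still holds. From now on, networks may have infinite entries, and those that do not are called *ordinary*.

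A *link* is an ordered pair of distinct nodes at finite dissimilarity, and this dissimilarity is its *weight*. Walks and connectivity always refer to links. A *weighted cycle* is a network on $t\ge2$ nodes, indexed by $\mathbb Z_t$, whose links are exactly the pairs $(i,i+1)$. The one with unit weights is $\mathcal C_t$. A *cycle of $N$* is a closed walk through at least two nodes, none repeated. We regard it as a weighted cycle by retaining only the links it traverses.

### 2.2 Scale Preservation and Representability

We use two properties from [6].

**(P1) Scale Preservation.** Replacing $A_X$ by $\psi\circ A_X$ replaces $u_X$ by $\psi\circ u_X$, whenever $\psi:[0,\infty)\to[0,\infty)$ is nondecreasing, unbounded, and vanishes exactly at $0$.

**(P2) Representability.** There is a collection $\Omega$ of weakly connected networks, with uniformly bounded link weights, such that $u_X=\mathrm{SL}(\lambda^\Omega_X)$ on ordinary networks. Here $\lambda_X^\Omega(x,x')$ is the infimum of the $\lambda>0$ for which some reducing map $\lambda*\omega\to N$, with $\omega\in\Omega$, has $x$ and $x'$ in its image.

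We denote this method by $\mathcal H^\Omega$. The $t$th *cyclic method* is represented by $\mathcal C_t$, and $\mathcal H^{\rm NR}$ is represented by all the $\mathcal C_t$ together. Strongly connected representers with unit weights and at least two nodes always give admissible, scale preserving methods [6].

## 3 Aggregation

The nodes of a network are often a matter of convention. An industry may be recorded as one sector, or as two that have the same suppliers and different customers. We ask that this choice not affect the clustering, once the two sectors are identified again.

Distinct nodes $a,b$ are *input twins* if $A_X(z,a)=A_X(z,b)$ for all $z\notin\{a,b\}$. They are *output twins* if $A_X(a,z)=A_X(b,z)$ for all such $z$. Let $\pi:X\to Y$ be the quotient map identifying $a$ with $b$, and put

$$\pi_*B(y,y')=\min\{B(x,x'):\pi(x)=y,\ \pi(x')=y'\}.$$

**(A3) Axiom of Aggregation.** If $a,b$ are input twins or output twins, then the output on $(Y,\pi_*A_X)$ is $u_Y=\mathrm{SL}(\pi_*u_X)$.

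Thus, at every resolution, merging twins unites their two clusters and changes nothing else. The axiom is imposed on ordinary networks, and it passes to all networks by truncation.

If $a,b$ are twins in both senses, the identity already follows from (A2), since $\pi$ then has a reducing right inverse. So (A3) adds nothing on symmetric networks. It is a directed counterpart of invariance under duplication of points [9], and it resembles consistent aggregation in input–output analysis [10].

*Remark 1* Admissible, representable methods can violate (A3). Let $\omega$ have the unit links $(a,b),(b,a),(b,c),(c,a)$. Split $b$ into input twins $b',b''$, with $b'$ keeping the link to $a$ and $b''$ the link to $c$. At resolution $1$, the method represented by $\omega$ makes $\omega$ a single cluster, but it leaves $c$ alone in the split network.

## 4 Cycle Rules

A *cycle rule* $v$ assigns to each weighted cycle $\gamma$ an ultrametric $v_\gamma$ with values in $[0,\infty]$, subject to (A1), and to (A2) for maps between weighted cycles. Every admissible method restricts to a cycle rule. Conversely, given a rule $v$ and a network $N$, define

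$$\mu_X(x,x')=\min_{\gamma\ni x,x'}v_\gamma(x,x'),\qquad u^v_X=\mathrm{SL}(\mu_X),\tag{1}$$

where $\gamma$ ranges over the cycles of $N$ and an empty minimum is $\infty$.

**Theorem 2** *Every cycle rule $v$ is the restriction of exactly one method satisfying (A1)–(A3), and this method has output (1). In particular, an admissible method satisfies (A3) if and only if it is recovered from its action on cycles by (1).*

### 4.1 Existence

**Lemma 1** *Every cycle rule has the following properties.*

1. *If $z\ne z'$, then $v_\gamma(z,z')$ is at least the largest weight of $\gamma$.*
2. *If $t\ge2$ and two distinct nodes of $w*\mathcal C_{t+1}$ are clustered at $\delta$, then $w*\mathcal C_t$ is a single cluster at $\delta$.*
3. *If $\phi:\gamma\to N$ is reducing, then $u^v_X(\phi(z),\phi(z'))\le v_\gamma(z,z')$.*

*Proof* For part 1, keep a heaviest link, and one link from the segment between $z$ and $z'$ that does not contain it. Contract all other links and apply (A2) and (A1).

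For part 2, rotations preserve clusters, so we may take the nodes to be $0$ and $d$, with $1\le d\le t$. Contracting $(t,0)$ shows that $0\sim d$ in $w*\mathcal C_t$. Contracting $(0,1)$ shows that $0\sim d-1$. Hence two adjacent nodes are clustered, and by rotation all nodes are.

For part 3, use induction on the length of $\gamma$. If $\phi$ is injective, its image traces a cycle of $N$, and (A2) applies. Otherwise $\phi(i)=\phi(j)$ for two nodes that cut $\gamma$ into two segments. Contracting either segment is a reducing map onto a shorter cycle or a point, and on the other segment $\phi$ factors through this contraction. If $z,z'$ lie in one segment, induction gives the claim. If not, induction bounds both $u^v_X(\phi(z),\phi(i))$ and $u^v_X(\phi(i),\phi(z'))$ by $v_\gamma(z,z')$. ∎

*Proof of existence in Theorem 2* By Lemma 1(1), $u^v_X$ is positive off the diagonal. It is finite on ordinary networks, where any two nodes form a cycle. Axiom (A1) is immediate, and (A2) follows from Lemma 1(3).

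A cycle using a link of weight $M$ contributes at least $M$ to (1). Hence (1) agrees with the extension by truncation, and in particular the method restricts to $v$.

For (A3), axiom (A2) gives $u^v_Y\le\mathrm{SL}(\pi_*u_X^v)$. Conversely, every cycle of the quotient lifts to a cycle of $N$ with the same weights. For input twins, choose the twin that attains the weight of the outgoing link. For output twins, use the incoming link. Thus $\pi_*u^v_X\le\mu_Y$, which gives the reverse inequality. ∎

### 4.2 Trajectories and Codes

For uniqueness, let $\mathcal H$ satisfy (A1)–(A3), and let $v$ be its restriction to cycles. Axiom (A2) gives $u_X\le u_X^v$. Fix a resolution $\delta>0$ for the rest of Sect. 4.

A coloring $\chi:X\to\{0,1\}$ is *sound* if it is constant on the clusters of $u^v_X$. Equivalently, $z\sim_\gamma z'$ implies $\chi(z)=\chi(z')$ for every cycle $\gamma$ of $N$. By Lemma 1(3), a sound coloring satisfies

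$$z\sim_\gamma z'\ \Longrightarrow\ \chi(\phi(z))=\chi(\phi(z'))\tag{2}$$

for every weighted cycle $\gamma$ and every reducing map $\phi:\gamma\to N$.

A *counterexample* is a strongly connected network with a sound coloring in which some nodes $x\sim_N x'$ have different colors. If $u_X(x,x')\le\delta<u^v_X(x,x')$ on an ordinary network, the indicator of the $u_X^v$-cluster of $x$ gives a counterexample. It therefore suffices to show that none exists.

A *trajectory* is a bi-infinite walk $r=(r_i)_{i\in\mathbb Z}$. Its shift is given by $(\sigma r)_i=r_{i+1}$. A *code* from $N$ to $(Y,A_Y)$ is a map $\Phi$ from trajectories to $Y$ that depends on finitely many coordinates and satisfies

$$A_Y(\Phi r,\Phi\sigma r)\le A_X(r_0,r_1).$$

Any function $\Phi$ of finitely many coordinates is a code onto its *image network* $N_\Phi$. The nodes of $N_\Phi$ are the values of $\Phi$. Its dissimilarity from $y$ to $y'\neq y$ is the least $A_X(r_0,r_1)$ with $\Phi r=y$ and $\Phi\sigma r=y'$. If $N$ is strongly connected, so is $N_\Phi$.

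**Lemma 2** *A counterexample has trajectories $p,q$ with $\chi(p_0)\ne\chi(q_0)$ such that, for every code $\Phi$, the nodes $\Phi p$ and $\Phi q$ are clustered in its target.*

*Proof* For $i,j\ge0$, let $N_{i,j}$ be the image network of $r\mapsto(r_{-i},\dots,r_j)$, colored by $\chi(r_0)$. Every finite walk extends to a trajectory, so $N_{0,0}=N$.

Two nodes of $N_{i,j+1}$ that differ only in their last entry are input twins. This remains true as such nodes are merged one pair at a time, and merging all of them yields $N_{i,j}$. In the same way, $N_{i,j}$ arises from $N_{i+1,j}$ by merging output twins.

All these mergers join nodes of equal color. By (A3), if the clusters of some $N_{k,k}$ were monochromatic, so would be those of $N$. Hence every $N_{k,k}$ has a clustered pair with different colors. By (A2), deleting the outer entries sends such a pair in $N_{k+1,k+1}$ to one in $N_{k,k}$. König's lemma gives a compatible sequence of pairs, and this sequence defines $p,q$. Finally, every code factors through a reducing map from some $N_{k,k}$. ∎

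### 4.3 Removing Monochromatic Cycles

For nonempty words $\alpha,\beta$ of positive numbers, let $\gamma(\alpha,\beta)$ be the weighted cycle with marked nodes $z,z'$ whose weights read $\alpha$ from $z$ to $z'$ and $\beta$ from $z'$ to $z$. Call $(\alpha,\beta)$ *clustered* if its marked nodes are. By (A2), this property survives lowering letters, and deleting letters as long as both words stay nonempty. A *block* of a word is a run of consecutive letters.

**Lemma 3** *For every finite set $W$ of weights there is a $K\ge1$ with the following property. Suppose that $(\alpha,\beta)$ is a clustered pair over $W$, and that a block of $\alpha$ or $\beta$ contains at least $K$ letters equal to $w$. Then the pair stays clustered when this block is replaced by any nonempty word with letters at most $w$.*

*Proof* Higman's lemma [11] states that the words over a finite alphabet are well-quasi-ordered by the subsequence relation. So are pairs of words, ordered componentwise. The unclustered pairs over $W$ form an upward closed set, which therefore has finitely many minimal elements. Let $K$ bound their lengths.

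Reduce the block to $w^K$ by deletions. Enlarging it to $w^{K'}$ keeps the pair clustered, since a minimal unclustered pair embedded in the result would use at most $K$ of these letters. Now take $K'$ large, and lower or delete letters. ∎

**Lemma 4** *Let $P$ be a monochromatic set of nodes in a counterexample. There is a counterexample in which $P$ is replaced by a set $P'$, of the same color, that contains no cycle. The nodes outside $P$ keep their colors and their mutual dissimilarities. Such a node has a link to (respectively, from) $P'$ only if it had a link to (respectively, from) $P$.*

*Proof* Suppose that $P$ contains a cycle. Let $w$ be the least number such that the links within $P$ of weight at most $w$ contain a cycle. Choose a strong component $S$, with at least two nodes, of the digraph formed by these links. Call the links of this digraph within $S$ *inner*. By the choice of $w$, every walk of $|S|$ inner links includes a link of weight exactly $w$.

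Take $K$ from Lemma 3 for the weights of $N$, and put $k=2K|S|+1$. Let $\ell=\ell(r)$ be the first index $i\ge0$ for which $(r_i,r_{i+1})$ is not inner, or $\infty$ if there is none. With a new symbol $c$, define

$$\Phi r=\begin{cases}r_0,&r_0\notin S,\\ [r_0,\dots,r_{\ell+1}],&r_0\in S,\ \ell<k,\\ c,&\ell\ge k.\end{cases}$$

Call the values of the second kind *exit nodes*. Color $N_\Phi$ by $\chi'(\Phi r)=\chi(r_0)$. By Lemma 2, it has a clustered pair with different colors.

Each link of $N_\Phi$ comes from a link of $N$ of equal weight. Hence each cycle $\gamma$ of $N_\Phi$ has a *lift*, which is a weighted cycle $\hat\gamma$ with a reducing map to $N$. Nodes other than $c$ are sent to their entry $r_0$. If $c$ occurs, it is replaced by a walk of inner links from the end of the incoming link to the start of the outgoing one. Let $\theta$ be the weight word of this walk, which may be empty.

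All links out of $c$ lead to exit nodes with $\ell=k-1$. An exit node with $\ell\ge1$ has just one outgoing link, which deletes its first entry. So a cycle through $c$ continues from $c$ along a stretch $T$ of $k$ links. The nodes of $T$ have the color of $P$, its weights are at most $w$, and at least $2K$ of them equal $w$.

*The coloring $\chi'$ is sound.* For cycles avoiding $c$, this is (2). Suppose that $\gamma$ contains $c$ and that $z\sim_\gamma z'$ have different colors. We may assume $z'\notin T$. Write $\gamma=\gamma(\alpha,\beta)$, and identify stretches with their weight words.

- If $z\notin T$, use Lemma 3 to replace $T$ by $\theta T$.
- If $z\in T$, cut $T$ at $z$ into a proper suffix $T_1$ of $\beta$ and a prefix $T_2$ of $\alpha$. One of them has at least $K$ letters $w$. If $T_1$ does, replace it by $\theta T_1$. Otherwise replace $T_2$ by $\theta T_1T_2$ and delete $T_1$ from $\beta$.

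Each case produces two clustered nodes of $\hat\gamma$ whose images in $N$ have the colors of $z$ and $z'$. This contradicts (2), so $N_\Phi$ is a counterexample.

*The construction makes progress.* Replace $S$ within $P$ by the new nodes. Suppose that a cycle in this set has weights at most $w$ and contains a new node. It must reach an exit node with $\ell=0$. Its lift then gives a closed walk in $P$, with weights at most $w$, that meets $S$ and uses a link that is not inner. This is impossible, because $S$ is a strong component.

Thus one nontrivial component at level $w$ has disappeared, and no cycle at or below that level has been created. No new weights appear, so repeating the construction eventually removes all cycles. Every step respects the conditions on the nodes outside $P$. ∎

### 4.4 Uniqueness

*Proof of uniqueness in Theorem 2* Suppose that a counterexample exists. Applying Lemma 4 to each color class in turn gives a counterexample $(N,\chi)$ with no monochromatic cycle. Take $p,q$ from Lemma 2.

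Call a weight $w$ *light* if $w*\mathcal C_t$ is a single cluster for every $t$, and *heavy* otherwise. A cycle with only light weights would be a single cluster by (A2), and hence monochromatic. So every walk of $|X|$ links contains a heavy link. Let $h$ be the least heavy weight of $N$. By Lemma 1(2), there is an $n\ge2$ such that all clusters of

$$D=h*\mathcal C_{n+1}$$

are singletons.

Given $j$, say that a trajectory $r$ has a *hit* at $i$ if $(r_{i-j},\dots,r_{i+j})=(p_{-j},\dots,p_j)$. If $p$ has no period in $\{1,\dots,m\}$, then for large $j$ this block has none either. Distinct hits in any trajectory are then more than $m$ apart.

*Case 1: both $p$ and $q$ are periodic.* We first show that $q$ has a hit, for every $j$. Let $a(r)$ count the heavy links from the last hit at or before $0$ up to position $0$. Let $b(r)$ count those from position $0$ up to the first hit at or after $0$. A missing hit gives the value $\infty$. Define, modulo $n+1$,

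$$\Phi r=\begin{cases}0,&a(r)=0\ \text{ or }\ a(r)+b(r)\le n,\\ \max(1,\,n+1-b(r)),&\text{otherwise.}\end{cases}$$

This depends only on $\min(a,n+1)$ and $\min(b,n+1)$, and hence on finitely many coordinates. Across a gap between hits that has at most $n$ heavy links, it stays at $0$. Across a longer gap, it advances by one on the first heavy link and on each of the last $n$, whenever these exist, and is otherwise constant. So $\Phi$ is a code to $D$, and $\Phi q=\Phi p=0$. A trajectory without hits has value $1$, which proves the claim.

Taking $j$ larger than a common period shows that $q=\sigma^sp$ for some $s$. Let $t\ge2$ be the least period of $p$, and choose $j\ge t$ so that hits are at least $t$ apart. Let $\gamma$ be the cycle on $\mathbb Z_t$ with weights $A_X(p_i,p_{i+1})$. Send $r$ to $i$ if it has a hit at $-i$ for some $1\le i<t$, and to $0$ otherwise. This is a code to $\gamma$, since its value moves only during the $t$ steps after a hit, when $r$ follows $p$. Hence $0\sim_\gamma s$. Applying (2) to the map $i\mapsto p_i$ gives $\chi(p_0)=\chi(q_0)$, a contradiction.

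*Case 2: one trajectory, say $p$, is not periodic.* Put $R=n|X|$, and choose $j>R$ so that hits are more than $2R+1$ apart. With new symbols $e_{-R},\dots,e_R$, define $\Phi r=e_i$ if $r$ has a hit at $-i$ with $|i|\le R$, and $\Phi r=r_0$ otherwise.

The network $N'=N_\Phi$ consists of a set $P\subseteq X$ and a path $e_{-R},\dots,e_R$ with weights $A_X(p_i,p_{i+1})$. The only other links meeting this path go from $P$ to $e_{-R}$ or from $e_R$ to $P$. The map $o:N'\to N$ given by $o(\Phi r)=r_0$ is well defined and reducing.

Choose one heavy link of the path before $e_0$ and $n$ heavy links after it. Send $P$ to $0$, and advance by one along each chosen link. This is a reducing map $N'\to D$ that sends $e_0$ to $1$. Therefore the cluster of $e_0$ in $N'$ misses $P$.

Give a node $y$ of $N'$ the new color $1$ if $y\sim_{N'}e_0$ and $\chi(o(y))=\chi(p_0)$. Give all other nodes the color $0$. This coloring is sound by (A2) and (2). It separates the clustered nodes $\Phi p=e_0$ and $\Phi q$, and it is $0$ on $P$. Applying Lemma 4 to $P$ now gives a counterexample $N''$ in which every cycle meets the path, and hence passes through $e_0$.

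A trajectory of $N''$ returns to $e_0$ at bounded intervals, and between consecutive returns it traverses a cycle. Define $\Psi r=e_0$ if $r_0=e_0$. Otherwise put $\Psi r=(\gamma,r_0)$, where $\gamma$ is the cycle being traversed. The image network consists of one copy of each cycle of $N''$, glued together at $e_0$. It has a reducing retraction onto each copy, which sends the other copies to $e_0$.

By Lemma 2, two nodes of this network with different colors are clustered. If they lie on one copy, the retraction shows that they are clustered in that cycle. If they lie on different copies, the retractions show that each is clustered with $e_0$ in its own cycle. Both alternatives contradict soundness in $N''$. ∎

We record a criterion for later use. Suppose that the clusters of an admissible method are generated, at every resolution, by images of clustered pairs under reducing maps from weighted cycles. Then Lemma 1(3) gives $u^v_X\le u_X$, so the method satisfies (A3).

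## 5 Aggregation, Representability, and Scale Preservation

Theorem 2 settles which representers are needed under the new axiom.

**Corollary 1** *An admissible, representable method satisfies (A3) if and only if it can be represented by a collection of weighted cycles.*

*Proof* Let $\mathcal H=\mathcal H^\Omega$ have cycle rule $v$. If $\Omega$ consists of cycles, then $v_{\lambda*\omega}\le\lambda$ for $\omega\in\Omega$. Lemma 1(3) gives $u^v_X\le\lambda^\Omega_X$, so $u_X=u^v_X$ and (A3) holds.

For the converse, note that every $\omega\in\Omega$ is strongly connected. Otherwise a fixed multiple of $\omega$ would map onto the two-node network with weights $1$ and $M$ for every $M$, contradicting (A1).

Now suppose that $v_\gamma(z,z')<\lambda$ with $z\ne z'$. Every truncation of $\gamma$ then receives a nonconstant reducing map from some $\lambda*\omega$. Since the weights in $\Omega$ are bounded, for large truncation levels this map uses only links of $\gamma$. By strong connectivity it is onto, so all of $v_\gamma$ is at most $\lambda$. Consequently,

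$$v_\gamma\text{ takes a single value }g(\gamma)\text{ on pairs of distinct nodes.}\tag{3}$$

We have $g(\lambda*\gamma)=\lambda g(\gamma)$. The collection $\Omega'=\{\gamma:g(\gamma)\le1\}$ has weights at most $1$ by Lemma 1(1). It satisfies $u_X\le\lambda_X^{\Omega'}\le\mu_X$, by (A2) and by rescaling the cycles of $N$. Under (A3), Theorem 2 gives $\mathcal H=\mathcal H^{\Omega'}$. ∎

### 5.1 Cyclic Clustering Methods

For $t,t'\ge1$, let $\mathcal H^{t,t'}$ have the output

$$u_X^{t,t'}=\mathrm{SL}\Big(\max\big(A_X^{(t)},(A_X^{(t')})^T\big)\Big).\tag{4}$$

These are the intermediate methods obtained from dioid powers in [4]. The case $t=t'$ gives the semi-reciprocal methods [5].

**Theorem 3** *A method satisfies (A1)–(A3) and (P1) if and only if it is $\mathcal H^{\rm NR}$ or some $\mathcal H^{t,t'}$. Two methods $\mathcal H^{t,t'}$ coincide exactly when they have the same $t+t'$ and the same $\gcd(t,t')$. A method satisfies (A1)–(A3), (P1), and (P2) if and only if it is cyclic or nonreciprocal.*

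*Proof* Let $\mathcal H$ be admissible and scale preserving. For $\delta>0$, let $G_\delta$ have a unit link wherever $0<A_X\le\delta$, and no other links. We claim that

$$\text{the clusters of }N\text{ at }\delta\text{ are the clusters of }G_\delta\text{ at }1.\tag{5}$$

For ordinary $N$ and any $M>1$, apply (P1) with $\psi=1$ on $(0,\delta]$ and $\psi=M$ on an interval $(\delta,\delta']$ containing the remaining positive dissimilarities. This gives (5), and truncation extends it to all networks.

Let $n\ge2$ be the supremum of the $t$ for which $\mathcal C_t$ has two distinct nodes clustered at $1$. By Lemma 1(2), $\mathcal C_t$ is a single cluster for $t<n$. If $n=\infty$, then (A2) and Theorem 1 give $\mathcal H=\mathcal H^{\rm NR}$.

If $n$ is finite, the partition of $\mathcal C_n$ is invariant under rotation. It therefore consists of the residue classes modulo a divisor $d<n$ of $n$. Call $(n,d)$ the *type* of $\mathcal H$. By (5) and Lemma 1(1), the type determines the cycle rule. Under (A3), it therefore determines the method.

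The matrix inside (4) is at most $\delta$ at $(x,x')$ exactly when some reducing map $\delta*\mathcal C_{t+t'}\to N$ sends $0$ to $x$ and $t$ to $x'$. It follows that $\mathcal H^{t,t'}$ is admissible and, by the criterion in Sect. 4.4, satisfies (A3). It satisfies (P1) because (4) uses only minima and maxima. A nonconstant reducing map $\mathcal C_n\to\mathcal C_m$ is impossible for $m>n$ and is a rotation for $m=n$. Hence $\mathcal H^{t,t'}$ has type $(t+t',\gcd(t,t'))$, and $\mathcal H^{d,n-d}$ realizes the type $(n,d)$.

Finally, nonreciprocal clustering and the cyclic methods satisfy (A3) by Corollary 1. A representable method of finite type has $d=1$ by (3), and $(n,1)$ is the type of the $n$th cyclic method. ∎

*Remark 2* Without (A3), there are continuum many admissible methods satisfying (P1) and (P2). For $j\ge5$, let $B_j$ be an undirected $2j$-cycle with sides $U,V$. Form $\omega_j$ by placing unit links in both directions within each side. For $x\in U$ and $y\in V$, add the unit link $(x,y)$ if $xy$ is an edge of $B_j$, and $(y,x)$ otherwise.

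A reducing map $\omega_i\to\omega_j$ sends each side into a side. If its image meets both sides, it preserves or complements adjacency across the sides. Since nodes of $B_i$ have distinct neighborhoods, it then embeds $B_i$ or its bipartite complement in $B_j$. The complement has degree at least $3$, so $i=j$. Thus the method represented by $\{\omega_i:i\in J\}$ makes $\omega_j$ a single cluster at resolution $1$ exactly when $j\in J$.

### 5.2 Higher-Order Networks

A network has *order $k$* if its nodes are words of length $k$ and every link has the form $(x_1\cdots x_k,\ x_2\cdots x_{k+1})$. The weights are arbitrary. Such networks model flows with memory [14]. On them, the list in Theorem 3 is complete without (A3), provided that the order is large enough.

**Theorem 4** *Let $\mathcal H\ne\mathcal H^{\rm NR}$ be admissible and scale preserving, of type $(n,d)$. Then $\mathcal H$ and $\mathcal H^{d,n-d}$ agree on every network of order $k\ge3n$.*

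*Proof* By (5), it suffices to show that the type determines the clusters at resolution $1$ of a network $G$ of order $k$ with unit weights. We use two tools.

*Marker maps.* Take a set of words of equal length whose occurrences in any word start at least $t$ positions apart. Fix $t-1$ consecutive starting positions at which they fit in a word of length $k$. Send a node to $j$ if one of these words starts at the $j$th of these positions, counted from the right, and to $0$ if none does. Following a link moves each occurrence one position to the left, so this is a reducing map $G\to\mathcal C_t$. For $t=n+1$, it is constant on clusters.

*Periods.* Call a word of length $2n$ *regular* if it has a period at most $n$. Two regular words $y,y'$ that agree in their first $2n-1$ letters are equal (cf. [8]). This is clear if they share a period. For distinct periods $s,s'$, we have

$$y_{2n}=y'_{2n-s}=y_{2n-s-s'}=y'_{2n-s'}=y'_{2n}.$$

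The same holds for agreement in the last $2n-1$ letters.

Now let $x\sim_Gx'$ with $x\ne x'$. Marker maps with $t=n+1$ show that each irregular word of length $2n$ occurs at the same positions in $x$ and $x'$. If $x,x'$ had the same block of length $2n$ at one position, this fact and the fact about periods would propagate the equality to all positions. Hence all such blocks of $x$ are regular. Comparing them successively with a periodic continuation of the first block shows that every period $s\le n$ of that block is a period of $x$.

Let $s\le n$ be the least period of $x$. Let $Z$ consist of those nodes of $G$ that are blocks of the periodic continuation of $x$. There are $s$ such blocks of length $k$, and links within $Z$ follow their cyclic order.

Consider the words $y$ of length $n+s+1$ with $y_i=y_{i-s}$ for $s<i\le n+s$ and $y_{n+s+1}\ne y_{n+1}$. Their occurrences are more than $n$ apart. Since $k\ge2n+s$, the last $n$ starting positions give a marker map $\phi:G\to\mathcal C_{n+1}$. It equals $0$ on $Z$ and on all nodes with a link into $Z$. It equals $1$ on all nodes outside $Z$ with a link from $Z$.

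Let $U$ be the set of nodes reachable from $x$ within $Z$. Changing $\phi$ to $1$ on $U$ gives another reducing map. Both maps are constant on clusters, so $U$ is a union of clusters, and $x'\in U$. By symmetry, $x$ is reachable from $x'$ within $Z$. Hence $Z$ is a cycle of $G$ of length $s$.

If $s<n$, every admissible, scale preserving method of type $(n,d)$ clusters all of $Z$. If $s=n$, the first block of $x$ has no period below $n$. It gives a marker map $G\to\mathcal C_n$ that is nonconstant on $Z$, and hence an isomorphism there. So $x,x'$ are clustered already in $Z\cong\mathcal C_n$. In both cases, every such method of the same type clusters $x$ with $x'$. ∎

*Remark 3* The required order must grow linearly with $n$. Let $\omega$ be the network of order $n$ on the binary words with at most one $1$, with all permitted links and unit weights. The method represented by $\{\mathcal C_n,\omega\}$ has type $(n,1)$ and makes $\omega$ a single cluster at resolution $1$. The $n$th cyclic method leaves the zero word alone.

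## 6 Finite Matrix Formulas

Formula (1) can involve exponentially many cycles, and a cycle rule contains infinitely much data. Under two regularity conditions, a finite formula suffices up to any fixed accuracy.

A method is *homogeneous* if multiplying $A_X$ by $\lambda>0$ multiplies $u_X$ by $\lambda$. It is *Lipschitz* if there is an $L$ such that changing the dissimilarities of any network by at most $\eta$ changes its output by at most $L\eta$. Both properties follow from (P2) when all link weights of the representers are at least $1/L$. They therefore hold for the admissible robust methods of [7].

A *monomial* in $A$ is a nonempty finite dioid product of matrices of the form $cA$ or $cA^*$. Each factor has its own constant $c>0$, which multiplies its entries in the usual sense.

**Theorem 5** *Let $\mathcal H$ be a homogeneous Lipschitz method satisfying (A1)–(A3). For every $\varepsilon>0$, there are finitely many pairs of monomials $(P_i,Q_i)$ such that*

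$$\hat u_X=\mathrm{SL}\Big(\min_i\max\big(P_i(A_X),Q_i(A_X)^T\big)\Big)\tag{6}$$

*satisfies $\hat u_X\le u_X\le(1+\varepsilon)\hat u_X$ on every network. For fixed $\mathcal H$ and $\varepsilon$, evaluating (6) takes $O(|X|^3)$ operations.*

*Proof* Choose a positive integer $m\ge L/\varepsilon$, and let $W=\{1/m,2/m,\dots,1\}$. Let $E$ be the set of words $\alpha\#\beta$ for which $(\alpha,\beta)$ is a pair over $W$ that is clustered at resolution $1+\varepsilon$.

We use the following consequence of Higman's lemma [1]. A language over a finite alphabet that is closed under taking subsequences is a finite union of concatenations of *atoms*. An atom is either an optional single letter, or the set of all words over a nonempty subalphabet $\Gamma$.

Apply this to the subsequence closure of $E$, and keep the concatenations that meet $E$. No word contains $\#$ twice. So each of them consists of a concatenation $I_i$ over $W$, an optional $\#$, and a concatenation $J_i$ over $W$. By (A2), nonempty words $\alpha,\beta$ satisfy $\alpha\#\beta\in E$ exactly when $(\alpha,\beta)\in I_i\times J_i$ for some $i$.

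Form $P_i$ from $I_i$ by replacing an optional letter $a$ with $A/a$, and the atom of $\Gamma$ with $A^*/\max\Gamma$. Form $Q_i$ from $J_i$ in the same way. Since diagonals vanish, $P_i(A_X)(x,x')\le\delta$ exactly when there are a word $\alpha\in I_i$ and nodes $x=x_0,\dots,x_{|\alpha|}=x'$ with $A_X(x_{l-1},x_l)\le\delta\alpha_l$ for all $l$.

Let $B$ be the matrix inside (6). If $B(x,x')\le\delta$ with $x\neq x'$, we obtain a reducing map $\delta*\gamma(\alpha,\beta)\to N$, with $\alpha\#\beta\in E$, that sends the marked nodes to $x,x'$. Thus $u_X\le(1+\varepsilon)B$.

Conversely, let $\gamma$ be a cycle of $N$ with $v_\gamma(x,x')=\delta\in(0,\infty)$. Its weights are at most $\delta$ by Lemma 1(1). Divide them by $\delta$ and round them up into $W$. By homogeneity and the Lipschitz bound, the resulting pair belongs to $E$. Hence $B\le\mu_X$, and Theorem 2 gives $\hat u_X\le u_X$.

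Each dioid product, the matrix $A_X^*$, and the single linkage closure can be computed in $O(|X|^3)$ operations. ∎

The proof gives no bound on the size of (6) in terms of $\varepsilon$, and no procedure for finding it from $\mathcal H$.

## 7 Conclusion

Among admissible methods, commuting with the aggregation of twins is equivalent to being generated by an action on cycles. With scale preservation, the remaining freedom consists of two integers, apart from nonreciprocal clustering. With representability as well, it consists of the maximal length of a cycle of influence. This gives the cyclic methods of [6], together with their nonreciprocal limit, an axiomatic characterization.
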